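\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\setlist[enumerate]{label=\textup{(\arabic*)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\PBCD}{\textup{\texttt{PBCD}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Explicit Basins of Attraction and Global Optimality of Grid Refinement
for Multi-Marginal Optimal Transport with Coulomb Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

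\begin{document}
\maketitle

\begin{abstract}
Under a Monge-like ansatz, multi-marginal optimal transport with Coulomb cost
becomes a nonconvex quadratic program. Hu, Chen and Liu solve it by grid
refinement and inexact proximal block coordinate descent. They prove convergence
to a global minimizer from an unspecified neighborhood of one. We replace this
neighborhood by an explicit ball. As the proximal parameter grows, its radius
tends to half the smallest positive entry of the minimizer, whatever the cost,
the mesh and the number of electrons. This limit is optimal up to an absolute
constant. For one-dimensional systems on equal-mass meshes, we show that no
closeness assumption is needed: with mass-conserving refinement and a fixed
positive tolerance on each level, the method identifies an exact global
minimizer on every level in finitely many sweeps. This holds for every density
if the proximal parameter is small, and for every proximal parameter on fine
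meshes if the density is continuous and positive.
\end{abstract}

\section{Introduction}

This paper asks when a local method finds a global solution of the discretized
multi-marginal optimal transport (MMOT) problem with Coulomb cost. Consider
$N\ge3$ electrons in a bounded domain $\Omega\subseteq\R^d$, with a density
$\rho\ge0$ of total mass $N$. The MMOT problem minimizes the mean of
$\sum_{i<j}|r_i-r_j|^{-1}$ over the probability measures on $\Omega^N$ whose
marginals all equal $\rho/N$. It describes the strong-interaction limit of
density functional theory \cite{Seidl}.

Hu, Chen and Liu \cite{HCL} reduce its dimension by a Monge-like ansatz, under
which electrons $2,\ldots,N$ are independent given the first. Partition $\Omega$
into elements $e_1,\ldots,e_K$. Let $e\in\R^K$ list their volumes and
$\varrho\in\R^K$ the averages of $\rho$ over them, and put
$\Xi=\mathrm{Diag}(e)$ and $\Lambda=\mathrm{Diag}(\varrho)$. Let $C=(c_{jl})$
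have zero diagonal, with $c_{jl}$ the average of $|r-r'|^{-1}$ over
$e_j\times e_l$ for $j\ne l$. The transport from electron $1$ to electron $i$ is
a matrix $X_i$ in the polytope
\[
\calS:=\{X\in\R^{K\times K}: Xe=\one,\ X^\top\Xi\varrho=\varrho,\
\mathrm{Tr}(X)=0,\ X\ge0\},
\]
which we assume to be nonempty. With $Z=(X_i)_{i=2}^N$ and
$\calF:=\calS^{N-1}$, the problem is
\begin{equation}\label{eq:P}
\min_{Z\in\calF}\ f_\beta(Z):=\sum_{i}\inner{X_i,\Lambda\Xi C\Xi}
+\sum_{i<j}\inner{X_i,\Xi\Lambda X_j\Xi C\Xi}+\beta\sum_{i<j}\inner{X_i,X_j}.
\end{equation}
The last term, with $\beta>0$, penalizes the constraints $\inner{X_i,X_j}=0$,
$i\ne j$. Imposing them gives a mathematical program with generalized
complementarity constraints (MPGCC).

The GGR approach of \cite{HCL} solves \eqref{eq:P} globally on a coarse mesh. On
each finer mesh it runs only a local solver, the inexact proximal block
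coordinate descent method (\PBCD), starting from the refined previous solution.
Its success therefore depends on which initial points lead \PBCD{} to a global
minimizer.

\subsection{Optimization Background}

The main theorem of \cite{HCL} (Theorem 3.3 there) assumes a large proximal
parameter and summable errors. It also assumes that the energies of the exact
block solutions are nonincreasing and stay above their limit. It has two
conclusions. First, the iterates converge to a Karush--Kuhn--Tucker (KKT) point.
Second, the limit is a global minimizer if the errors are small enough and the
initial point is feasible and close enough to a global minimizer.

Later work improved the first conclusion. Hu and Liu \cite{HL1} analyze an
infeasible inexact proximal alternating linearized method, which coincides with
\PBCD{} on \eqref{eq:P}. They remove the monotonicity assumption and obtain
rates. Their proximal parameter must exceed a Lipschitz constant, and their
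tolerances $\eps_k$ must be summable and satisfy
$\sum_k(\sum_{j\ge k}\eps_j^2)^\theta<\infty$ for some $\theta\in(0,1)$.
Similar tail conditions appear in the framework of Qiu, Ma, Li and Milzarek
\cite{QMLM}. Frankel, Garrigos and Peypouquet \cite{FGP} allow summable errors
but require descent. The exactness of the penalty is studied in \cite{HL2}, and
sampling-based solvers with stationarity guarantees in \cite{HLLM}.

Less is known about the second conclusion. In \cite{HCL}, as in
\cite{ABS,FGP,XY}, closeness is measured through the neighborhood and the
desingularizing function of a Kurdyka--\L ojasiewicz inequality. These depend on
the cost, and no estimate of them is given for \eqref{eq:P}. Multiscale methods
with a global guarantee exist for the linear two-marginal problem
\cite{Schmitzer}. For the nonconvex problem \eqref{eq:P}, we know only of
numerical evidence that grid refinement leads to global minimizers, even when
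$d=1$.

\subsection{Contributions}

We strengthen \cite[Theorem 3.3]{HCL} in three ways, the first two being the
main ones.
\begin{enumerate}
\item \textit{An explicit basin of attraction in every dimension.}

Let $\tau$ be the smallest positive entry of a global minimizer. We give an
explicit bound on the initial distance and the errors under which \PBCD{}
converges to a global minimizer (Theorem~\ref{thm:main}). For large proximal
parameters the bound tends to $\tau/2$, and in general it cannot exceed
$2\sqrt2\,\tau$ (Proposition~\ref{prop:sharp}). An isolated minimizer is
identified in finitely many sweeps, even if the errors do not tend to zero.

\item \textit{Global optimality of GGR for one-dimensional systems.}

On equal-mass meshes we remove the closeness assumption. Starting from the
refined coarse solution, \PBCD{} identifies a global minimizer, with an explicit
fixed tolerance and an explicit number of sweeps (Theorems~\ref{thm:ggr}
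and~\ref{thm:formal}). Yet this starting point can be much farther from the
minimizer than a nonoptimal KKT point is.

\item \textit{Convergence for every proximal parameter.}

Summability of the errors alone gives convergence to a KKT point. Thus
Theorem~\ref{thm:main} contains \cite[Theorem 3.3]{HCL}.
\end{enumerate}

\subsection{Further Remarks}

\noindent\textbf{Scope.} For $d\ge2$ our guarantee of global optimality is local,
and we do not claim that GGR always succeeds. For $d=1$ we leave open the case of
a large proximal parameter combined with a coarse mesh, or with a density that is
discontinuous or vanishes.

\medskip\noindent\textbf{Earlier ideas used here.} Convergence to a KKT point
rests on Robinson's theorem \cite{Robinson}, used as in the error bound approach
of Luo and Tseng \cite{LT}. Finite termination of proximal methods at sharp
minima is classical in the convex case \cite{Ferris}. The cyclic form of
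one-dimensional solutions was proposed by Seidl \cite{Seidl} and proved by
Colombo, De Pascale and Di Marino \cite{CDD}; Lemma~\ref{lem:cyclic} is its
counterpart for \eqref{eq:P}. Lemma~\ref{lem:arcs} is the known decomposition of
a Kalmanson matrix \cite{Kalmanson} into circular splits \cite{CF,CFT}. We use
it to follow the iterates of \PBCD.

\subsection{Outline}

Section~\ref{sec:alg} recalls the algorithm, Section~\ref{sec:conv} states the
results, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:prelim}
and~\ref{app:lemmas} contain preliminaries and auxiliary lemmas. The results are
proved in Appendices~\ref{app:main}--\ref{app:sharp}.

\subsection{Notations}

For matrices and tuples of matrices, $\inner{\cdot,\cdot}$ and $\norm{\cdot}$ are
the Frobenius inner product and norm. We write $X_{<i}$ for
$(X_2,\ldots,X_{i-1})$, and similarly $X_{>i}$. The indicator vector of a set $A$
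is $\one_A$, and $x_+=\max\{x,0\}$. The optimal value of \eqref{eq:P} is $f_*$.
A point $Z\in\calF$ is a KKT point if $\inner{\nabla f_\beta(Z),Y-Z}\ge0$ for all
$Y\in\calF$. Finally,
\[
M:=\norm{\varrho}_\infty\norm{e}_\infty^3\norm{C}_2+\beta,\qquad L:=(N-2)M.
\]

\section{The GGR Approach for Solving (\ref{eq:P})}\label{sec:alg}

GGR works on nested meshes, indexed by levels $n=0,1,\ldots$ On level $0$ it
computes a global minimizer. On every later level it builds an initial point from
the output of the previous level and calls the local solver.

\subsection{Initialization by Grid Refinement}

We need this step only when each element is split in two. Number the fine
elements so that the coarse element $J$ consists of $2J-1$ and $2J$. We call
these two \emph{siblings} and write $l'$ for the sibling of $l$. Put
$h_l=|e_l|$ and $P_i=X_i\Xi$, and let $P_i^{\rm c}$ be the corresponding coarse
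matrices. We consider two rules:
\begin{align}
(P_i)_{jl}&=\tfrac12\,(P_i^{\rm c})_{\lceil j/2\rceil,\lceil l/2\rceil},
\label{eq:GRmass}\\
(P_i)_{jl}&=\frac{h_l}{h_l+h_{l'}}\,
(P_i^{\rm c})_{\lceil j/2\rceil,\lceil l/2\rceil}.\label{eq:GRvol}
\end{align}
Rule \eqref{eq:GRvol} is the subroutine of \cite{HCL} with scaling factor $1$.
Rule \eqref{eq:GRmass} has the same support, but conserves mass: it preserves
feasibility when siblings carry equal mass. The two rules agree when siblings
have equal volume.

\subsection{Local Solver}

Fix $\sigma>0$ and a point $Z^{(0)}$, which need not be feasible. In sweep
$k=1,2,\ldots$, \PBCD{} sets, for $i=2,\ldots,N$ in turn,
\begin{equation}\label{eq:PBCD}
\bar X_i^{(k)}:=\argmin_{X\in\calS}\
f_\beta\big(X_{<i}^{(k)},X,X_{>i}^{(k-1)}\big)
+\frac\sigma2\norm{X-X_i^{(k-1)}}^2,\qquad
X_i^{(k)}=\bar X_i^{(k)}+E_i^{(k)}.
\end{equation}
The errors $E_i^{(k)}$ are arbitrary matrices, so the computed iterates may be
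infeasible. We collect the blocks into $Z^{(k)}$, $\bar Z^{(k)}$ and $E^{(k)}$,
and put
\[
\eps_k:=\norm{E^{(k)}},\qquad \calE:=\sum_{k\ge1}\eps_k.
\]

\section{Convergence Analysis}\label{sec:conv}

The first theorem holds in every dimension and on every mesh.

\begin{theorem}[Convergence with an Explicit Basin]\label{thm:main}
Let $\sigma>0$ and let $\{Z^{(k)}\}$ be generated by \eqref{eq:PBCD}.
\begin{enumerate}
\item If $\calE<\infty$, then $\sum_k\norm{Z^{(k)}-Z^{(k-1)}}<\infty$ and
$\{Z^{(k)}\}$ converges to a KKT point of \eqref{eq:P}.
\end{enumerate}
Let $Z^*$ be any global minimizer and $\tau$ its smallest positive entry. Choose
an integer $p\ge1$ with $(p-1)L<\sigma$, and put
\[
R:=\frac{\tau}{2+\sqrt{2N}/p},\qquad \chi:=\frac{\sigma+2L}{\sigma-(p-1)L}.
\]
\begin{enumerate}[start=2]
\item If $r:=\chi\,(\norm{Z^{(0)}-Z^*}+2\calE)<R$, then $\{Z^{(k)}\}$ converges
to a global minimizer. Moreover, $\norm{\bar Z^{(k)}-Z^*}\le r$ for all $k\ge1$,
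and
\begin{equation}\label{eq:gap}
\sum_{k\ge1}\big(f_\beta(\bar Z^{(k)})-f_*\big)\le\frac{\sigma r^2}{2(1-r/R)}.
\end{equation}
\item If $Z^*$ is isolated among the global minimizers, there is $\gamma>0$ with
$\inner{\nabla f_\beta(Z^*),Y-Z^*}\ge\gamma\norm{Y-Z^*}$ for all $Y\in\calF$.
Suppose that $r_0:=\chi\norm{Z^{(0)}-Z^*}<R$, and put $\delta:=(1-r_0/R)/2$. If
$\eps_k\le\delta\gamma/(2\sigma+4L)$ for all $k\ge1$, then
\[
\bar Z^{(k)}=Z^*\qquad\text{for all }
k\ge2+\frac{4\sigma(\sigma+L)r_0^2}{\delta\gamma^2}.
\]
\end{enumerate}
\end{theorem}

The choice $p=1$ is always admissible. Under the hypothesis $\sigma>2L$ of
\cite{HCL}, it shows that part (2) applies whenever
\[
\norm{Z^{(0)}-Z^*}+2\calE\le\frac{\tau}{4+2\sqrt{2N}}.
\]
With $p=\lfloor\sqrt{\sigma/L}\rfloor$, the admissible bound $R/\chi$ tends to
$\tau/2$ as $\sigma\to\infty$.

On an equal-mass mesh, $\tau$ is known in advance for at least one minimizer.
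Indeed, $X\in\calS$ then means that $X\Xi$ is doubly stochastic with zero
diagonal. Since $f_\beta$ is affine in each block, it has a global minimizer for
which every $X_i\Xi$ is a permutation matrix. For such a minimizer,
$\tau=1/\norm{e}_\infty$.

Now let $d=1$ and let $\Omega$ be an interval. We call a mesh \emph{admissible}
if it consists of $K=Nm$ intervals of equal mass $\mu=N/K$, numbered from left to
right, where $m\ge1$ is an integer. With indices taken modulo $K$, define
\[
\beta_K:=\mu\max_l\,h_l^2\,(c_{l-1,l}+c_{l,l+1}-c_{l-1,l+1}).
\]
We state the second theorem without its constants, which are given in
Appendix~\ref{app:ggr}.

\begin{theorem}[Global Optimality of GGR in One Dimension]\label{thm:ggr}
Consider GGR with rule \eqref{eq:GRmass} on nested admissible meshes with
$K_n=2^nK_0$ elements, and let $\beta>\beta_{K_n}$ on level $n$.
\begin{enumerate}
\item For every density $\rho$ there are thresholds $\bar\sigma_n\in(0,\infty]$
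with the following property. For any proximal parameters
$\sigma_n\in(0,\bar\sigma_n)$ there are tolerances $\hat\eps_n>0$ and integers
$k_n$ such that, if each level $n\ge1$ performs at least $k_n$ sweeps with errors
$\eps_k\le\hat\eps_n$, then on each level all $\bar Z^{(k)}$ with $k\ge k_n$ equal
one global minimizer of \eqref{eq:P}. This point also solves the MPGCC globally.
\item Let $\rho$ be continuous and positive on $\bar\Omega$. There are
$\bar K,c>0$, depending only on $\rho$ and $N$, such that on all levels with
$K_n\ge\bar K$ one may take $\bar\sigma_n=\infty$ and
$k_n=O(1+\sigma_nK_n^5)$. On these levels, if $\sigma_n\le cK_n^{-5}$, then
$k_n=1$ and rule \eqref{eq:GRvol} may be used as well.
\end{enumerate}
\end{theorem}

Our last result shows that the limiting radius $\tau/2$ is optimal up to a factor
of $4\sqrt2$. It also shows that Theorem~\ref{thm:ggr} cannot be obtained from a
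ball of attraction around the minimizer.

\begin{proposition}[A Nearby Nonoptimal KKT Point]\label{prop:sharp}
Let $d=1$ and $N=3$, and let $\rho$ be constant. Take an admissible mesh with
$m\ge6$ even, and $\beta>\beta_K$. The permutations $j\mapsto j+m$ and
$j\mapsto j+2m$ define a global minimizer $Z^*$, and there is a nonoptimal KKT
point within distance $2\sqrt2\,\tau$ of $Z^*$. For every $\sigma>0$, exact
\PBCD{} started at this point stays there. In contrast, the point obtained by
refining the corresponding coarse minimizer is at distance $\sqrt K\,\tau$ from
$Z^*$.
\end{proposition}

\section{Conclusions}\label{sec:concl}

We have made the global part of the convergence theory of \PBCD{} quantitative.
In every dimension, an explicit ball around any global minimizer is attracted to
the solution set. In one dimension, grid refinement produces initial points that
can lie far outside this ball and still lead to a global minimizer in finitely
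many sweeps. The proof of the latter fact uses the order of the line. Finding
densities in higher dimensions for which GGR has the same guarantee remains open.

\appendix

\section{Preliminaries}\label{app:prelim}

The operator $Q(X):=\Xi\Lambda X\Xi C\Xi+\beta X$ is self-adjoint, with norm at
most $M$. Define $(UZ)_i:=\sum_{j>i}Q(X_j)$, so that
$(U^*Z)_i=\sum_{j<i}Q(X_j)$. The strictly upper triangular matrix of ones of
order $N-1$ has row and column sums at most $N-2$. Hence $U$ has operator norm at
most $L$. With $B:=(\Lambda\Xi C\Xi)_{i=2}^N$ we have
$f_\beta(Z)=\inner{B,Z}+\inner{Z,UZ}$, and therefore
\begin{equation}\label{eq:taylor}
f_\beta(Z+D)-f_\beta(Z)=\inner{\nabla f_\beta(Z),D}+\inner{D,UD}
=\inner{\nabla f_\beta(Z+D),D}-\inner{D,UD}.
\end{equation}

It is convenient to treat the initial point as one more error. Choose any
$\bar Z^{(0)}\in\calF$, and put $E^{(0)}:=Z^{(0)}-\bar Z^{(0)}$ and
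$\eps_0:=\norm{E^{(0)}}$. For $k\ge1$ let
$\Delta^{(k)}:=\bar Z^{(k)}-\bar Z^{(k-1)}$ and
\begin{equation}\label{eq:xi}
\xi^{(k)}:=U^*E^{(k)}+(U-\sigma)E^{(k-1)},\qquad\text{so that}\qquad
\norm{\xi^{(k)}}\le L\eps_k+(\sigma+L)\eps_{k-1}.
\end{equation}

\begin{lemma}[One Sweep]\label{lem:sweep}
For all $k\ge1$ and $Y\in\calF$,
\begin{gather}
\inner{\nabla f_\beta(\bar Z^{(k)})+(\sigma-U)\Delta^{(k)}+\xi^{(k)},\,
\bar Z^{(k)}-Y}\le0,\label{eq:VI}\\
f_\beta(\bar Z^{(k)})-f_\beta(\bar Z^{(k-1)})\le
-\frac\sigma2\norm{\Delta^{(k)}}^2+\frac1{2\sigma}\norm{\xi^{(k)}}^2.
\label{eq:descent}
\end{gather}
\end{lemma}

\begin{proof}
The gradients of the block objectives in \eqref{eq:PBCD} at their minimizers form
the tuple $B+U^*Z^{(k)}+UZ^{(k-1)}+\sigma(\bar Z^{(k)}-Z^{(k-1)})$. This is the
first argument in \eqref{eq:VI}, so \eqref{eq:VI} is the sum of the block
optimality conditions. Take $Y=\bar Z^{(k-1)}$ and use the second form of
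\eqref{eq:taylor}. The left side of \eqref{eq:descent} is then at most
$-\sigma\norm{\Delta^{(k)}}^2+\norm{\xi^{(k)}}\norm{\Delta^{(k)}}$, and Young's
inequality finishes the proof.
\end{proof}

Let $F$ equal $f_\beta$ on $\calF$ and $+\infty$ elsewhere. Its subdifferential
$\partial F(Y)$ is $\nabla f_\beta(Y)$ plus the normal cone of $\calF$ at $Y$.
Robinson's theorem \cite{Robinson} says the following. If the graph of a
set-valued map $\Psi$ between Euclidean spaces is a finite union of convex
polyhedra, then there is $c_0$ such that, for all small $\zeta$, every point of
$\Psi(\zeta)$ is within distance $c_0\norm\zeta$ of $\Psi(0)$.

\begin{lemma}[Error Bound]\label{lem:EB}
The function $f_\beta$ takes finitely many values at KKT points. There is $c_1$
such that, if $\zeta\in\partial F(Y)$ is small enough, then
$|f_\beta(Y)-f_\beta(\hat Y)|\le c_1\norm\zeta^2$ for some KKT point $\hat Y$.
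\end{lemma}

\begin{proof}
Let $Z$ and $Z+D$ be KKT points in the relative interior of the same face of
$\calF$. Both gradients are orthogonal to $D$, so adding the two forms of
\eqref{eq:taylor} gives $f_\beta(Z+D)=f_\beta(Z)$. There are finitely many faces,
which proves the first claim.

Robinson's theorem applies to $(\partial F)^{-1}$. It gives a KKT point $\hat Y$
such that $D=Y-\hat Y$ satisfies $\norm D\le c_0\norm\zeta$. We have
$\inner{\nabla f_\beta(\hat Y),D}\ge0$ and
$\inner{\nabla f_\beta(Y),D}\le\inner{\zeta,D}$. By \eqref{eq:taylor},
\[
-L\norm D^2\le f_\beta(Y)-f_\beta(\hat Y)\le\norm\zeta\norm D+L\norm D^2.\qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}\label{app:lemmas}

\subsection{Estimates near a Global Minimizer}

Let $Z^*,\tau,p,R$ be as in Theorem~\ref{thm:main}, and put
$\sigma_p:=\sigma-(p-1)L>0$. Write
\[
\ell_i(D_i):=\inner{\nabla_{X_i}f_\beta(Z^*),D_i},\qquad
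\ell(D):=\sum_i\ell_i(D_i).
\]
Optimality of $Z^*$ gives $\ell_i(D_i)\ge0$ for $D\in\calF-Z^*$. The next lemma
uses global optimality to bound the coupling terms from below by these linear
terms. This is why the cost does not appear in $R$.

\begin{lemma}[Lower Bounds for the Coupling]\label{lem:coupling}
Let $D,D'\in\calF-Z^*$ have norms at most $S$. Then
\[
\inner{D,UD}\ge-\frac S\tau\,\ell(D),\qquad
\inner{D,UD'}\ge-\frac S\tau\sum_{i=2}^N
\Big(\sqrt{N-i}\;\ell_i(D_i)+\sqrt{i-2}\;\ell_i(D_i')\Big).
\]
\end{lemma}

\begin{proof}
Let $\alpha\ge0$ satisfy $\alpha\norm{D_i}\le\tau$. Then
$X_i^*+\alpha D_i\in\calS$. Indeed, the equality constraints are preserved, $D_i$
is nonnegative where $X_i^*$ vanishes, and the other entries change by at most
$\tau$. For $D\ne0$, the first bound is thus the inequality
$f_\beta(Z^*+\tau D/\norm D)\ge f_*$, expanded by \eqref{eq:taylor}.

Now let $i<j$ and $D_i,D_j'\ne0$. Move block $i$ of $Z^*$ by
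$\tau D_i/\norm{D_i}$ and block $j$ by $\tau D_j'/\norm{D_j'}$. The energy does
not decrease, so
\[
\inner{D_i,Q(D_j')}\ge-\tau^{-1}
\big(\norm{D_j'}\,\ell_i(D_i)+\norm{D_i}\,\ell_j(D_j')\big).
\]
This also holds if $D_i$ or $D_j'$ vanishes. Sum over $i<j$, using
$\sum_{j>i}\norm{D_j'}\le\sqrt{N-i}\,S$ and
$\sum_{i<j}\norm{D_i}\le\sqrt{j-2}\,S$.
\end{proof}

A sweep couples two consecutive iterates, and the second bound loses a factor of
order $\sqrt N$. We reduce this loss by interpolating between the time lags $0$
and $p$.

\begin{lemma}[Estimate over Many Sweeps]\label{lem:many}
Let $D^1,\ldots,D^T\in\calF-Z^*$ have norms at most $S\le R$, and let $D^0=0$. Put
\[
H_T:=\max\Big\{\sum_{k=1}^T\ell(D^k),\
\sum_{k=1}^T\big(f_\beta(Z^*+D^k)-f_*\big)\Big\}.
\]
Then
\[
\sum_{k=1}^T\inner{\nabla f_\beta(Z^*+D^k)+(\sigma-U)(D^k-D^{k-1}),D^k}
\ge\frac{\sigma_p}2\big(\norm{D^1}^2+\norm{D^T}^2\big)+\Big(1-\frac SR\Big)H_T.
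\]
\end{lemma}

\begin{proof}
Set $D^k=0$ for all other $k\in\Z$. With sums over $\Z$, define
\[
\Sigma:=\sum_k\ell(D^k),\qquad \psi(j):=\sum_k\inner{D^k,UD^{k-j}},\qquad
\calD:=\sum_k\norm{D^k-D^{k-1}}^2.
\]
The left side of the claim equals $\Sigma+\psi(0)+\psi(1)+\frac\sigma2\calD$.
Also $H_T=\Sigma+\psi(0)_+$ and $\calD\ge\norm{D^1}^2+\norm{D^T}^2$. By the
Cauchy--Schwarz inequality,
\[
\psi(j+1)-2\psi(j)+\psi(j-1)
=-\sum_k\inner{D^k-D^{k-1},U(D^{k-j}-D^{k-j-1})}\le L\calD.
\]
So the sequence $\psi(j)-L\calD j^2/2$ is concave. Comparing its values at $0$,
$1$ and $p$ gives
\[
\psi(1)\ge\Big(1-\frac1p\Big)\psi(0)+\frac1p\psi(p)-\frac{(p-1)L}2\calD.
\]
Let $\lambda=S/\tau$. Since $\sqrt{N-i}+\sqrt{i-2}\le\sqrt{2N}$,
Lemma~\ref{lem:coupling} yields $\psi(p)\ge-\lambda\sqrt{2N}\,\Sigma$. It also
yields $\psi(0)+\lambda\Sigma\ge0$, and hence
$\psi(0)+\lambda\Sigma\ge\psi(0)_+$. Consequently,
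\begin{align*}
\Sigma+\psi(0)+\psi(1)+\frac\sigma2\calD
&\ge\frac{\sigma_p}2\calD
+\Big(1-2\lambda-\frac{\lambda\sqrt{2N}}p\Big)\Sigma
+\Big(2-\frac1p\Big)(\psi(0)+\lambda\Sigma)\\
&\ge\frac{\sigma_p}2\calD+\Big(1-\frac SR\Big)\Sigma+\psi(0)_+ .\qedhere
\end{align*}
\end{proof}

\subsection{One-Dimensional Systems}

In this subsection the mesh is admissible and $\beta>\beta_K$. The feasible
$P_i=X_i\Xi$ are the doubly stochastic matrices with zero diagonal. Put $P_1:=I$
and $\tilde C:=\mu C+\beta\Xi^{-2}$. On $\calF$ we then have
\begin{equation}\label{eq:fP}
f_\beta=\sum_{1\le i<j\le N}\inner{P_i,P_j\tilde C}.
\end{equation}

Arrange the element indices on the cycle $\Z_K$. The \emph{cut} $a$ lies between
the elements $a$ and $a+1$. Two distinct cuts $a,b$ bound the \emph{arc}
$A=\{a+1,\ldots,b\}$ and its complement. Both arcs receive the weight
\[
w_A=w_{ab}:=\tilde c_{a,b+1}+\tilde c_{a+1,b}-\tilde c_{a,b}-\tilde c_{a+1,b+1}.
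\]
Let $\calA$ contain one arc from each complementary pair. We write $|A|$ for the
number of indices in $A$.

\begin{lemma}[Decomposition into Arcs]\label{lem:arcs}
All weights are positive, and there is $u\in\R^K$ with
\[
\tilde c_{jl}=u_j+u_l+\sum_{A\in\calA}w_A\one_A(j)\one_A(l)\qquad
\text{for all }j,l.
\]
\end{lemma}

\begin{proof}
For adjacent cuts, positivity follows from $\beta>\beta_K$. Otherwise the four
elements $a,a+1,b,b+1$ are distinct. The pairs $\{a,b\}$ and $\{a+1,b+1\}$
alternate on the cycle, hence also on the line. For $x_1<x_2<x_3<x_4$,
monotonicity and strict convexity of $1/x$ give
\[
\frac1{x_3-x_1}+\frac1{x_4-x_2}<\min\Big\{\frac1{x_2-x_1}+\frac1{x_4-x_3},\
\frac1{x_3-x_2}+\frac1{x_4-x_1}\Big\}.
\]
Averaging over the four elements gives $w_{ab}>0$.

For a matrix $H$, let $\partial_{ab}H=H_{a,b+1}+H_{a+1,b}-H_{a,b}-H_{a+1,b+1}$.
If $a\ne b$, then $\partial_{ab}(\one_A\one_A^\top)$ is $1$ when $a,b$ bound $A$,
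and $0$ otherwise. So $H=\tilde C-\sum_{A\in\calA}w_A\one_A\one_A^\top$ satisfies
$\partial_{ab}H=0$ for $a\ne b$. Since $\sum_b\partial_{ab}H=0$, this also holds
for $a=b$. A symmetric matrix whose mixed differences all vanish has the form
$u_j+u_l$.
\end{proof}

We call $Z$ a \emph{cyclic solution} if each $P_i$ is the matrix of a permutation
$\pi_i$, with its ones at $(j,\pi_i(j))$, and
\[
\{\pi_1(j),\ldots,\pi_N(j)\}=\{j,j+m,\ldots,j+(N-1)m\}\qquad\text{for all }j\in\Z_K.
\]
An example is $\pi_i(j)=j+(i-1)m$.

\begin{lemma}[Global Minimizers]\label{lem:cyclic}
The global minimizers of \eqref{eq:P} are exactly the cyclic solutions. They also
solve the MPGCC globally.
\end{lemma}

\begin{proof}
Let $Z\in\calF$. For each $j$, place $N$ electrons independently, the $i$-th
according to row $j$ of $P_i$. Let $n_j(A)$ be the number that fall in $A$. Then
$\sum_j\mathbb E\,n_j(A)=N|A|$. By \eqref{eq:fP} and Lemma~\ref{lem:arcs},
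$f_\beta$ is a constant plus
$\sum_{A\in\calA}w_A\sum_j\mathbb E\binom{n_j(A)}2$. With
$q_A=\lfloor|A|/m\rfloor$, it follows that
\[
f_\beta(Z)=\text{const}+\frac12\sum_{A\in\calA}w_A\sum_j
\mathbb E\big[(n_j(A)-q_A)(n_j(A)-q_A-1)\big].
\]
Every term is nonnegative, because $n_j(A)$ is an integer. All terms vanish at a
cyclic solution, since a residue class modulo $m$ meets $A$ in $q_A$ or $q_A+1$
indices.

Conversely, suppose that all terms vanish. If $A\in\calA$ has $|A|=qm$, then
$n_j(A)\ge q$ almost surely and $\sum_j\mathbb E\,n_j(A)=Kq$. So $n_j(A)=q$ almost
surely. Passing to complements where needed, every arc of length $m$ contains
exactly one electron. Comparing consecutive such arcs shows that the occupation
numbers are $m$-periodic. Hence the electrons fill the residue class of $j$, one
on each element. Each position is then determined by the others and independent
of them, so it is deterministic. Thus $Z$ is cyclic.

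Finally, cyclic solutions satisfy $\inner{X_i,X_j}=0$ for $i\ne j$, and the
penalty vanishes on the feasible set of the MPGCC.
\end{proof}

From now on $m$ is even. The cut between an element $t$ and its sibling $t'$ is
odd, and we denote it by $a(t)$. Call an arc \emph{balanced} if its length is a
multiple of $m$. For an odd cut $a$, define
\begin{equation}\label{eq:VW}
W_a:=\sum_{s=1}^{N-1}w_{a,a+sm},\qquad
V_a:=\min_{l\ne a,a+1}\ \sum_{A}w_A,
\end{equation}
where the last sum runs over the balanced arcs that have two even cuts, contain
$l$, and do not contain $a$. For each $s\in\{1,\ldots,N-1\}$, at least one of the
arcs
\[
\{a+2,\ldots,a+1+sm\},\qquad\{a+sm,\ldots,a+K-1\}
\]
occurs in this sum. Hence $V_a>0$. If $m\ge4$, these $2(N-1)$ arcs are distinct,
and so
\begin{equation}\label{eq:Vlower}
V_a\ge\sum_{s=1}^{N-1}\min\{w_{a+1,a+1+sm},\,w_{a-1,a-1+sm}\}.
\end{equation}
We also put $\underline w:=\min\{w_{a,a+sm}:a\text{ odd},\ 1\le s<N\}$ and
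$\underline h:=\min_lh_l$. None of $V_a$, $W_a$ and $\underline w$ depends on
$\beta$.

The next lemma is the key to Theorem~\ref{thm:ggr}. It describes the cost seen by
one electron when each of the others is spread over its optimal element and the
sibling of that element.

\begin{lemma}[Reduced Costs]\label{lem:reduced}
There is $v\in\R^K$ with the following property. Let $t\in\Z_K$, $a=a(t)$ and
$y_1,\ldots,y_{N-1}\in[0,1]$, and put
\[
G(l):=\sum_{s=1}^{N-1}\big[(1-y_s)\,\tilde c_{t+sm,l}+y_s\,\tilde c_{t'+sm,l}\big]-v_l.
\]
Then
\begin{align}
G(t')-G(t)&=\sum_s\big(\tfrac12-y_s\big)w_{a,a+sm},\label{eq:near}\\
G(l)-G(t)&\ge\tfrac12V_a-\sum_s\big(y_s-\tfrac12\big)_+W_{a+sm}
\qquad(l\ne t,t').\label{eq:far}
\end{align}
\end{lemma}

\begin{proof}
Put $\theta_A=q$ if $qm<|A|<(q+1)m$, and $\theta_A=q-\frac12$ if $|A|=qm$. Define
\[
v_l:=(N-1)u_l+\sum_{A\in\calA}w_A\theta_A\one_A(l),\qquad
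n_A:=\sum_s\big[(1-y_s)\one_A(t+sm)+y_s\one_A(t'+sm)\big].
\]
By Lemma~\ref{lem:arcs}, $G(l)$ is a constant plus
$\sum_{A\in\calA}w_A(n_A-\theta_A)\one_A(l)$. Passing to the complement of $A$
replaces $n_A$ by $N-1-n_A$ and $\theta_A$ by $N-1-\theta_A$. Therefore
\begin{equation}\label{eq:arcsum}
G(l)-G(t)=\sum_{A:\ l\in A,\ t\notin A}w_A(n_A-\theta_A),
\end{equation}
where all arcs are now allowed. By reflection we may assume that $t$ is odd, so
that $a=t$ and $t'=t+1$.

For $l=t'$, the arcs in \eqref{eq:arcsum} are those starting at $t+1$. If
$qm<|A|<(q+1)m$, then $n_A=q=\theta_A$. If $|A|=qm$, then $n_A=q-y_q$. This
proves \eqref{eq:near}.

Now take any arc with $t\notin A$, and let $q=\lfloor|A|/m\rfloor$. It contains
at least $q$ of the elements $t+sm$, $1\le s<N$. Moving mass from $t+sm$ to
$t+sm+1$ lowers the count only if $A$ ends at $t+sm$. There are three cases.
\begin{itemize}
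\item If $A$ ends at none of these elements, then $n_A\ge q\ge\theta_A$. In
particular, each balanced arc with even cuts contributes at least $w_A/2$.
\item If $A$ ends at $t+sm$ and is not balanced, it contains $q+1$ of these
elements. So $n_A\ge q+1-y_s\ge\theta_A$.
\item If $A$ ends at $t+sm$ and is balanced, then
$n_A-\theta_A\ge\frac12-y_s$. For fixed $s$, these arcs have total weight at most
$W_{a+sm}$.
\end{itemize}
Inserting these bounds into \eqref{eq:arcsum} gives \eqref{eq:far}.
\end{proof}

\begin{lemma}[Weights on Fine Meshes]\label{lem:fine}
Let $\rho$ be continuous and positive on $\bar\Omega$. As $K\to\infty$, uniformly
in $t$ and in odd $a$,
\[
h_{t'}/h_t\to1,\qquad \underline h\asymp K^{-1},\qquad
\underline w\asymp W_a\asymp K^{-3},\qquad V_a\ge(1-o(1))W_a .
\]
\end{lemma}

\begin{proof}
The first two claims follow from $\int_{e_t}\rho=\mu$ and uniform continuity. For
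$1\le a<K$, let $x_a$ be the common endpoint of $e_a$ and $e_{a+1}$. Let
$\varphi_a$ be the hat function supported on $e_a\cup e_{a+1}$ with
$\varphi_a(x_a)=1$. Its derivative is $\one_{e_a}/h_a-\one_{e_{a+1}}/h_{a+1}$.
For $1\le a,b<K$ with $|a-b|\ge3$, integration by parts gives
\begin{equation}\label{eq:hat}
w_{ab}=2\mu\iint\frac{\varphi_a(x)\varphi_b(y)}{|x-y|^3}\,\mathrm dx\,\mathrm dy.
\end{equation}
If also $a\equiv b\pmod m$, then $x_a$ and $x_b$ enclose mass at least $1$, so
$|x_a-x_b|\ge1/\max\rho$. Hence, uniformly over such pairs,
\[
w_{ab}=\frac{(2+o(1))\,\mu^3}{\rho(x_a)\rho(x_b)|x_a-x_b|^3}.
\]
Odd cuts are nonzero, so this proves the third claim. It also shows that shifting
both cuts by $\pm1$ changes the weight by a factor $1+o(1)$, unless one of them
becomes the cut $0$. In that case the other one, $b$, is a nonzero multiple of
$m$, and
\[
w_{0b}=\mu(c_{1,b}-c_{1,b+1})+\mu(c_{K,b+1}-c_{K,b})
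\ge\mu\,\underline h/|\Omega|^2 .
\]
This lower bound is of order $K^{-2}$, so the weight increases. The last claim
now follows from \eqref{eq:Vlower}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

(1) By \eqref{eq:xi}, $\sum_k\norm{\xi^{(k)}}<\infty$. Since $f_\beta$ is bounded
on $\calF$, \eqref{eq:descent} shows that $f_\beta(\bar Z^{(k)})$ has a limit
$f_\infty$ and that $\Delta^{(k)}\to0$. Put
\[
\Phi_k:=f_\beta(\bar Z^{(k)})-f_\infty,\qquad
s_k:=\big(\norm{\Delta^{(k)}}^2+\norm{\xi^{(k)}}^2\big)^{1/2}.
\]
By \eqref{eq:VI}, $(U-\sigma)\Delta^{(k)}-\xi^{(k)}\in\partial F(\bar Z^{(k)})$,
and this subgradient tends to zero. The KKT values given by Lemma~\ref{lem:EB}
lie in a finite set and tend to $f_\infty$, so they eventually equal $f_\infty$.
Hence there are $k_0,c_2,c_3$ such that, for $k\ge k_0$,
\[
|\Phi_k|\le c_2s_k^2,\qquad
\frac\sigma2s_k^2\le\Phi_{k-1}-\Phi_k+c_3\norm{\xi^{(k)}}^2.
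\]
Choose $\nu\in(0,1)$ with $(\nu^{-1}-1)c_2\le\sigma/4$, and fix $l\ge k_0$.
Summation by parts gives
\[
\sum_{k\ge k_0}\nu^{|k-l|}(\Phi_{k-1}-\Phi_k)
\le\nu^{l-k_0}|\Phi_{k_0-1}|+(\nu^{-1}-1)\sum_{k\ge k_0}\nu^{|k-l|}|\Phi_k|.
\]
Combining the last three inequalities, we get
\[
\frac\sigma4s_l^2\le\frac\sigma4\sum_{k\ge k_0}\nu^{|k-l|}s_k^2
\le\nu^{l-k_0}|\Phi_{k_0-1}|+c_3\sum_{k\ge k_0}\nu^{|k-l|}\norm{\xi^{(k)}}^2.
\]
Take square roots, use their subadditivity, and sum over $l$. This yields
$\sum_ls_l<\infty$. So $\{\bar Z^{(k)}\}$ and $\{Z^{(k)}\}$ have finite length and
a common limit. Passing to the limit in \eqref{eq:VI} shows that it is a KKT
point.

\medskip
(2) Choose $\bar Z^{(0)}=Z^*$, so that $\eps_0=\norm{Z^{(0)}-Z^*}$. Put
$D^k:=\bar Z^{(k)}-Z^*$. Fix a horizon $T_0$ and let
$S:=\max_{k\le T_0}\norm{D^k}$. By \eqref{eq:xi}, for $T\le T_0$,
\[
-\sum_{k=1}^T\inner{\xi^{(k)},D^k}
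\le\sigma_p\chi\big(\eps_0\norm{D^1}+\Gamma_T\big),\qquad
\Gamma_T:=\min\Big\{S\sum_{k=1}^T\eps_k,\ \
\max_{1\le k\le T}\eps_k\sum_{k=1}^T\norm{D^k}\Big\}.
\]
Suppose that $S\le R$. Sum \eqref{eq:VI} over $k\le T$ with $Y=Z^*$, apply
Lemma~\ref{lem:many}, and use
$2\chi\eps_0\norm{D^1}\le\chi^2\eps_0^2+\norm{D^1}^2$. We obtain
\begin{equation}\label{eq:master}
\norm{D^T}^2+\frac2{\sigma_p}\Big(1-\frac SR\Big)H_T
\le\chi^2\eps_0^2+2\chi\Gamma_T\qquad(T\le T_0).
\end{equation}
In particular $S^2\le\chi^2\eps_0^2+2\chi\calE S$, which gives
$S\le\chi(\eps_0+2\calE)=r$. Thus $S\notin(r,R]$.

We exclude $S>R$ by continuity. For $\vartheta\in[0,1]$, run \eqref{eq:PBCD} from
$Z^*+\vartheta E^{(0)}$ with errors $\vartheta E^{(k)}$, and let $S(\vartheta)$ be
the resulting value of $S$. Each block solution is the projection onto $\calS$ of
an affine function of the current blocks, so $S(\vartheta)$ is continuous. Also
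$S(0)=0$, and the argument above shows that $S(\vartheta)\notin(r,R]$ for every
$\vartheta$. Hence $S(1)\le r$.

Since $T_0$ is arbitrary, $\norm{D^k}\le r$ for all $k$. The right side of
\eqref{eq:master} is then at most $\chi^2\eps_0^2+2\chi\calE r\le r^2$, which
proves \eqref{eq:gap}. By part (1) the iterates converge, and by \eqref{eq:gap}
their limit has energy $f_*$.

\medskip
(3) Suppose that $\ell(D)=0$ for some nonzero $D\in\calF-Z^*$. Then
$\ell_i(D_i)=0$ for an index $i$ with $D_i\ne0$. Moving only block $i$ along
$D_i$ gives a segment of global minimizers, which contradicts isolation. So
$\ell$ is positive on the nonzero points of the closed polyhedral cone generated
by $\calF-Z^*$. By compactness, $\gamma$ exists.

Keep the notation of part (2). If $S\le(R+r_0)/2$, then $1-S/R\ge\delta$. We also
have $H_T\ge\gamma\sum_{k\le T}\norm{D^k}$ and
$2\chi\Gamma_T\le(\delta\gamma/\sigma_p)\sum_{k\le T}\norm{D^k}$. So
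\eqref{eq:master} gives
\[
\norm{D^T}^2+\frac{\delta\gamma}{\sigma_p}\sum_{k=1}^T\norm{D^k}\le r_0^2 .
\]
Thus $S\notin(r_0,(R+r_0)/2]$. The same continuity argument yields
$\norm{D^k}\le r_0<\tau/2$ for all $k$, and
$\sum_k\norm{D^k}\le\sigma r_0^2/(\delta\gamma)$.

For $k\ge2$ we have $\norm{\xi^{(k)}}\le\delta\gamma/2\le\gamma/4$. By
Lemma~\ref{lem:coupling}, and by \eqref{eq:VI} with $Y=Z^*$,
\[
\frac\gamma2\norm{D^k}+\sigma\norm{D^k}^2
\le\ell(D^k)+\inner{D^k,UD^k}+\sigma\norm{D^k}^2
\le\Big((\sigma+L)\norm{D^{k-1}}+\frac\gamma4\Big)\norm{D^k}.
\]
So if $\norm{D^{k-1}}\le\gamma/(4\sigma+4L)$, then $D^k$ and all later terms
vanish. At most $4\sigma(\sigma+L)r_0^2/(\delta\gamma^2)$ terms can exceed this
threshold, which proves the claim.\qed

\section{Formal Statement and Proof of Theorem \ref{thm:ggr}}\label{app:ggr}

Consider two nested admissible meshes with $K/2$ and $K=Nm$ elements. A cyclic
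solution $(\pi_i^{\rm c})$ on the coarse mesh defines a cyclic solution $Z^*$ on
the fine mesh by
\[
\pi_i(j):=j+2\big(\pi_i^{\rm c}(J)-J\big),\qquad J=\lceil j/2\rceil .
\]
Note that $\pi_i(j')=\pi_i(j)'$. With $\omega_l:=h_l^{-2}$ and $V_a,W_a$ from
\eqref{eq:VW}, put
\[
\kappa:=\min_t\Big[V_{a(t)}-\min\Big\{\sigma\omega_t,\
\frac{\omega_t}{\omega_t+\omega_{t'}}W_{a(t)}\Big\}\Big],\qquad
\bar\eps:=\frac{\underline h\,\min\{\kappa,\underline w\}}{12(\sigma+L)}.
\]

\begin{theorem}[One Level of GGR]\label{thm:formal}
Let $\beta>\beta_K$, and let $\hat Z$ be obtained from a coarse cyclic solution by
rule \eqref{eq:GRmass}.
\begin{enumerate}
\item Suppose that $\kappa>0$, that $\norm{Z^{(0)}-\hat Z}\le\bar\eps$, and that
$\eps_k\le\bar\eps$ for all $k\ge1$. Then $\bar Z^{(k)}$ equals the global
minimizer $Z^*$ for all $k\ge3\sigma/(\underline w\,\underline h^2)$.
\item For every density, $\kappa>0$ if $\sigma<\underline h^2\min_aV_a$.
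\item Let $\rho$ be continuous and positive on $\bar\Omega$. There is $\bar K$,
depending only on $\rho$ and $N$, such that for $K\ge\bar K$ we have $\kappa>0$
for every $\sigma>0$. If in addition
$\sigma\le\underline w\,\underline h^2/12$, then part (1) also holds for rule
\eqref{eq:GRvol}.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the following optimality test. Take the gradient of a convex function at a
doubly stochastic matrix $P$, and subtract arbitrary constants from its rows and
columns. If each row of $P$ is supported on the smallest entries of the same row
of the result, then $P$ minimizes the function over all doubly stochastic
matrices.

\medskip
(1) Let $\mathcal B\subseteq\calF$ consist of the points of the following form.
Row $j$ of $P_i$ has the entry $1-y_{ij}$ in column $\pi_i(j)$ and the entry
$y_{ij}$ in column $\pi_i(j)'$, where $y_{ij}=y_{ij'}\in[0,\frac12]$. We set
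$y_{1j}=0$. The point $\hat Z$ has $y_{ij}=\frac12$ for all $i\ge2$, and $Z^*$ has
$y_{ij}=0$.

Suppose that, before an update of block $i$, each current block is within
$\bar\eps$ of the corresponding block of a point of $\mathcal B$. We claim that
the exact block solution has the same form, with parameters
\begin{equation}\label{eq:progress}
0\le y_{ij}^+\le\Big(y_{ij}-\frac{\underline w\,\underline h^2}{6\sigma}\Big)_+ .
\end{equation}
Part (1) follows from this claim by induction over the block updates.

Let $(P_{i'})$ denote the point of $\mathcal B$. On the feasible set and up to a
constant, the block objective in the variable $P=X\Xi$ is
\begin{equation}\label{eq:blockP}
\Big\langle\sum_{1\le i'\le N,\ i'\ne i}P_{i'}\tilde C+\Theta,\ P\Big\rangle
+\frac\sigma2\sum_{j,l}\omega_l\,(P-P_i)_{jl}^2 .
\end{equation}
Here $\Theta=\big(\sum_{i'\ne1,i}Q(E_{i'})-\sigma E_i\big)\Xi^{-1}$ collects the
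current errors. Its entries are bounded in absolute value by
\[
\eta:=(\sigma+L)\bar\eps/\underline h=\min\{\kappa,\underline w\}/12 .
\]

Fix a row $j$, and put $t=\pi_i(j)$ and $a=a(t)$. Lemma~\ref{lem:reduced} applies
to row $j$ of $\sum_{i'\ne i}P_{i'}\tilde C$, where $y_s=y_{i'j}$ for the electron
$i'$ with $\pi_{i'}(j)=t+sm$. After we subtract $v$ and a row constant, this row
has the entry $0$ in column $t$, an entry $g$ in column $t'$, and entries at least
$V_a/2$ elsewhere. By \eqref{eq:near}, row $j'$ has the same $g$. All $y_s$ lie in
$[0,\frac12]$, and the one belonging to electron $1$ is zero. Hence
$\underline w/2\le g\le W_a/2$.

Next we absorb $\Theta$. Consider its submatrix with rows $j,j'$ and columns
$t,t'$, and let
$\alpha=\Theta_{jt'}+\Theta_{j't}-\Theta_{jt}-\Theta_{j't'}$. From each of the two
full rows, subtract its mean over the submatrix minus $\alpha/4$. From each of the
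two full columns, subtract its mean over the submatrix minus the mean of the
submatrix. These constants are at most $2\eta$ and $\eta$ in absolute value,
respectively. They leave $0$ on the diagonal of the submatrix and $\alpha/2$ off
it. Doing this for all sibling pairs treats every row and column once. Row $j$ of
the linear coefficient in \eqref{eq:blockP} now has the entries
\[
0\ \text{ at }t,\qquad \tilde g:=g+\alpha/2\ \text{ at }t',\qquad
\text{at least }V_a/2-4\eta\ \text{ elsewhere},
\]
and $\underline w/3\le\tilde g\le W_a/2+2\eta$.

Define
\[
z:=\min\Big\{y_{ij},\ \frac{\tilde g}{\sigma(\omega_t+\omega_{t'})}\Big\},\qquad
y_{ij}^+:=y_{ij}-z .
\]
These values agree for $j$ and $j'$, so they define a feasible matrix $P^+$. They
also satisfy \eqref{eq:progress}. At $P^+$, row $j$ of the modified gradient has
the entry $\sigma\omega_tz$ in column $t$. In column $t'$ it has
$\tilde g-\sigma\omega_{t'}z\ge\sigma\omega_tz$, with equality if $y_{ij}^+>0$.
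The other entries are also at least $\sigma\omega_tz$, because
\[
\sigma\omega_tz\le\frac12\min\Big\{\sigma\omega_t,\
\frac{\omega_t}{\omega_t+\omega_{t'}}W_a\Big\}+2\eta
\le\frac{V_a-\kappa}2+2\eta\le\frac{V_a}2-4\eta .
\]
So $P^+$ passes the optimality test. By strong convexity it is the block
solution, which proves the claim.

\medskip
(2) This follows from the definition of $\kappa$ and
$\omega_t\le\underline h^{-2}$.

\medskip
(3) By Lemma~\ref{lem:fine}, $\omega_t/(\omega_t+\omega_{t'})\to\frac12$ and
$V_a\ge(1-o(1))W_a$. Hence $\kappa>0$ for large $K$, whatever the values of
$\sigma$ and $\beta$.

Under rule \eqref{eq:GRvol}, each row of the initial $P_i$ has the form used in
part (1), with $y_{ij}=h_{t'}/(h_t+h_{t'})=\frac12+o(1)$. Sibling rows need not
have the same parameter, but Lemma~\ref{lem:reduced} treats each row separately.
Suppose that, up to errors of size $\bar\eps$, each current block equals either
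its initial value or its value in $Z^*$. Then in each row all $y_s$ are at most
$\frac12+o(1)$, and one of them is zero. For large $K$, Lemmas~\ref{lem:reduced}
and~\ref{lem:fine} give
\[
G(l)-G(t)\ge\big(\tfrac12-o(1)\big)\underline w\ge\underline w/3
\qquad\text{for all }l\ne t.
\]
At the permutation matrix of $\pi_i$, the proximal term and $\Theta$ each change
every entry of the gradient of \eqref{eq:blockP} by at most $\underline w/12$. So
this matrix passes the optimality test. By induction, $\bar Z^{(k)}=Z^*$ for all
$k\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ggr}]
On each level, $\kappa$ is a nonincreasing function of $\sigma$. Let
$\bar\sigma_n$ be the supremum of the $\sigma$ with $\kappa>0$. It is positive by
Theorem~\ref{thm:formal}(2). Given $\sigma_n<\bar\sigma_n$, let $\bar\eps_n$ be the
value of $\bar\eps$ on level $n$, and put
\[
k_n:=\big\lceil3\sigma_n/(\underline w\,\underline h^2)\big\rceil,\qquad
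\hat\eps_n:=\min\{\bar\eps_n,\ \bar\eps_{n+1}/\Pi_n\}.
\]
Here $\Pi_n$ is the operator norm of the linear refinement map from level $n$ to
level $n+1$.

By Lemma~\ref{lem:cyclic}, the output of level $0$ is a cyclic solution. Suppose
that level $n\ge1$ starts within $\bar\eps_n$ of the refinement of a cyclic
solution. By Theorem~\ref{thm:formal}(1), $\bar Z^{(k)}$ is one cyclic solution
for all $k\ge k_n$, and the output is within $\hat\eps_n$ of it. So level $n+1$
starts within $\bar\eps_{n+1}$ of its refinement. Induction and
Lemma~\ref{lem:cyclic} prove part (1). Part (2) follows from
Theorem~\ref{thm:formal}(3), since
$\underline w\,\underline h^2\asymp K^{-5}$ by Lemma~\ref{lem:fine}.
\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

By Lemma~\ref{lem:cyclic}, $Z^*$ is a global minimizer. All elements have the same
length, so $X_i=\tau P_i$. By \eqref{eq:hat}, the weight $w_{ab}$ for
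$1\le a,b<K$ and $|a-b|\ge3$ is a decreasing function of $|a-b|$. Let $w_1>w_2$
be its values at $m$ and $2m$. From \eqref{eq:VW} and \eqref{eq:Vlower},
\[
V_{m+3}\ge W_{m+3}=2w_1,\qquad V_{2m+3}\ge W_{2m+3}=w_1+w_2 .
\]

Modify $Z^*$ only in the rows $j\in\{3,4\}$. In these rows of $P_i$, move the
fraction $\hat y_i$ from column $\pi_i(j)$ to its sibling, where
\[
\hat y_2=\frac12+\frac{w_2}{2w_1}<1,\qquad \hat y_3=1 .
\]
The resulting point is feasible, and its distance from $Z^*$ is
$2\tau(\hat y_2^2+\hat y_3^2)^{1/2}\le2\sqrt2\,\tau$. It is not cyclic, so it is
not a global minimizer.

Apply Lemma~\ref{lem:reduced} to the modified rows. For block $2$ we have
$a=m+3$, and
\[
G(t')-G(t)=\tfrac12w_1-\tfrac12w_1=0,\qquad
G(l)-G(t)\ge w_1-\tfrac12(w_1+w_2)>0\quad(l\ne t,t').
\]
For block $3$ we have $a=2m+3$, and
\[
G(t')-G(t)=\tfrac12w_2-\tfrac12w_2=0,\qquad
G(l)-G(t)\ge\tfrac12(w_1+w_2)-w_2>0\quad(l\ne t,t').
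\]
In the other rows all $y_s$ vanish, and $G$ is smallest at $t$. By the optimality
test of Appendix~\ref{app:ggr}, each block minimizes $f_\beta$ when the other is
held fixed. The point is therefore a KKT point, and it is a fixed point of exact
\PBCD{} for every $\sigma$.

Finally, the refined coarse minimizer differs from $Z^*$ by $\pm\tau/2$ in two
entries of each of its $2K$ rows. Its distance from $Z^*$ is thus
$\sqrt K\,\tau$.\qed

\begin{thebibliography}{99}

\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent
methods for semi-algebraic and tame problems: proximal algorithms,
forward-backward splitting, and regularized Gauss--Seidel methods,
\emph{Math. Program.} 137 (2013), 91--129.

\bibitem{CF} V. Chepoi and B. Fichet, A note on circular decomposable metrics,
\emph{Geom. Dedicata} 69 (1998), 237--240.

\bibitem{CFT} G. Christopher, M. Farach and M. Trick, The structure of circular
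decomposable metrics, in \emph{Algorithms -- ESA '96}, Springer, 1996.

\bibitem{CDD} M. Colombo, L. De Pascale and S. Di Marino, Multimarginal optimal
transport maps for one-dimensional repulsive costs, \emph{Canad. J. Math.} 67
(2015), 350--368.

\bibitem{Ferris} M. C. Ferris, Finite termination of the proximal point
algorithm, \emph{Math. Program.} 50 (1991), 359--366.

\bibitem{FGP} P. Frankel, G. Garrigos and J. Peypouquet, Splitting methods with
variable metric for KL functions, arXiv:1405.1357, 2014.

\bibitem{HCL} Y. Hu, H. Chen and X. Liu, A global optimization approach for
multi-marginal optimal transport problems with Coulomb cost, arXiv:2110.07352,
2021.

\bibitem{HLLM} Y. Hu, M. Li, X. Liu and C. Meng, Sampling-based methods for
multi-block optimization problems over transport polytopes, arXiv:2306.16763,
2023.

\bibitem{HL1} Y. Hu and X. Liu, The convergence properties of infeasible inexact
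proximal alternating linearized minimization, arXiv:2204.06182, 2022.

\bibitem{HL2} Y. Hu and X. Liu, The exactness of the $\ell_1$ penalty function
for a class of mathematical programs with generalized complementarity
constraints, \emph{Fundamental Research} 4 (2024).

\bibitem{Kalmanson} K. Kalmanson, Edgeconvex circuits and the traveling salesman
problem, \emph{Canad. J. Math.} 27 (1975), 1000--1010.

\bibitem{LT} Z.-Q. Luo and P. Tseng, Error bounds and convergence analysis of
feasible descent methods: a general approach, \emph{Ann. Oper. Res.} 46 (1993),
157--178.

\bibitem{QMLM} J. Qiu, B. Ma, X. Li and A. Milzarek, A KL-based analysis
framework with applications to non-descent optimization methods,
arXiv:2406.02273, 2024.

\bibitem{Robinson} S. M. Robinson, Some continuity properties of polyhedral
multifunctions, \emph{Math. Programming Stud.} 14 (1981), 206--214.

\bibitem{Schmitzer} B. Schmitzer, A sparse multi-scale algorithm for dense
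optimal transport, arXiv:1510.05466, 2015.

\bibitem{Seidl} M. Seidl, Strong-interaction limit of density-functional theory,
\emph{Phys. Rev. A} 60 (1999), 4387--4395.

\bibitem{XY} Y. Xu and W. Yin, A block coordinate descent method for regularized
multiconvex optimization with applications to nonnegative tensor factorization
and completion, \emph{SIAM J. Imaging Sci.} 6 (2013), 1758--1789.

\end{thebibliography}
\end{document}
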